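\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\SCd}{\mathsf{SC}^{\mathbf S}}
\newcommand{\SCq}{\mathsf{SC}^{?}}
\newcommand{\SCs}{\mathsf{SC}^{?}_{*}}
\newcommand{\bS}{\mathbf S}
\newcommand{\qq}{\mathord{?}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\;{\scriptstyle #3}}

\title{A Calculus for Zetetic Agents:\\
A Short Proof for Evocation and a Correction for Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inquiring agent draws questions from its beliefs and from other
questions, and gives them up when it obtains answers. Millson's sequent
calculus $\SCq$ was designed to be sound and complete for two such
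defeasible inferences, evocation and strong regular erotetic implication.
We give short, self-contained proofs of his evocation and decidability
theorems, under the conventions his own proofs require: sequents are
finite, and the axioms are effectively given and may carry the empty
defeater set. His implication theorem turns out to be false in both
directions. We prove the intended equivalence, with the semantic relation
unchanged, for a variant of the calculus that has three provisos on its
rules and an amended test for defeat. None of these four changes can be
omitted.
\end{abstract}

\section{Inquiry, Defeat, and Proof}

Epistemologists and designers of artificial agents both want to know when
it is rational to take up a question. Whatever gives an agent that
entitlement, further information can take it away, most obviously by
supplying an answer. A logic of inquiry must therefore represent the
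inferences that lead to questions along with the conditions that defeat
them.

\textsc{Inferential Erotetic Logic} (IEL) describes these inferences
semantically (Wi\'sniewski, 1995). Statements may \emph{evoke} a question,
and a question may \emph{imply} another on the basis of statements.
Evocation has been treated in adaptive logic (Meheus, 2001) and
axiomatized in the propositional case (Wi\'sniewski, 2016). Cordes (2021)
examines the prospects for calculi for both relations, and Leifman (2025)
offers a decision procedure for implication. Drawing on the control sets of
Piazza and Pulcini (2017), Millson (2019, 2020) builds sequent calculi in
which each sequent lists its own defeaters. Our subject is the later of
these, $\SCq$.

The main result of Millson (2020) has two parts.\footnote{Numbered
references are to the author's manuscript posted on arXiv in October
2020.} Let $X$ be a set of statements, let $Q$ and $R$ be questions, and
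let $[Q]$ consist of the singletons of the direct answers to $Q$. His
Theorems 1 and 2 assert the following.
\begin{itemize}
\item[(E)] $X$ evokes $Q$ iff $X\vdash_{\bS\cup[Q]}Q$ is provable in
$\SCq$ for some $\bS$.
\item[(I)] $Q$ strongly regularly implies $R$ on the basis of $X$ iff
$X,Q\vdash_{\bS\cup[Q]}R$ is provable in $\SCq$ for some $\bS$.
\end{itemize}
His argument, the only one we know of for this calculus, passes through
nine lemmas. It imports the completeness of a calculus of Smullyan's,
inverts the two disjunction rules while preserving height, and then uses
three inductions to exchange questions with disjunctions inside proofs.

We do not transform proofs at all. For soundness, we let a valuation
satisfy a question when it satisfies one of its answers, and check the
rules. For completeness, we derive the required classical entailments
without defeaters and finish with one erotetic inference for evocation, or
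two for implication. In this way (E) follows in a few lines from two
elementary lemmas, both proved below.

We cannot prove (I) as it stands, because \emph{both of its directions are
false}. Instead we prove the same equivalence for a corrected calculus,
$\SCs$, at the cost of one further short induction. The argument also
determines exactly which strong regular implications the original calculus
proves.

Several ingredients are borrowed. Postponing defeaters to the end of a
derivation is Millson's device (2020, Lemma 3). Our satisfaction clause for
questions is IEL's notion of a sound question. The $\alpha$/$\beta$
notation and the classical completeness argument are standard (Smullyan,
1968), and our decision method goes back to Gentzen (1935). What we add is
the direct argument, the counterexamples, and the correction.

We first recall the two semantic relations (\S\ref{sec:iel}) and set out
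the calculus and its variant (\S\ref{sec:calc}). The theorems come next
(\S\ref{sec:main}), followed by the counterexamples (\S\ref{sec:ex}) and
some closing remarks (\S\ref{sec:concl}).

\section{Erotetic Inferences}\label{sec:iel}

Declarative formulas, or \emph{d-wffs}, are built from atoms with
$\neg,\wedge,\vee$. A \emph{literal} is an atom or a negated atom. A
question, or \emph{e-wff}, is an expression $Q=\qq\{A_1,\dots,A_n\}$, where
$n\geq2$ and the $A_i$ are distinct d-wffs, called its \emph{direct
answers}. We put
\[
dQ=\{A_1,\dots,A_n\},\qquad [Q]=\{\{A_1\},\dots,\{A_n\}\},
\]
and abbreviate $\qq\{p,\neg p\}$ to $\qq p$. The letters $A,B,C,D$ stand
for d-wffs, $Q,R$ for e-wffs, and $F$ for either. Sets of d-wffs are
written $X,Y,Z$, and sets of formulas of either kind $\Gamma,\Delta$. All
these sets are finite, as the two sides of a derivable sequent must be.

A Boolean valuation \emph{satisfies} a question if it satisfies some direct
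answer to it. We write $\Gamma\vDash\Delta$ if every valuation that
satisfies all members of $\Gamma$ satisfies some member of $\Delta$.

\begin{definition}[Evocation]\label{def:ev}
$X\rightarrowtail Q$ iff (i) $X\vDash dQ$, and (ii) $X\nvDash A$ for every
$A\in dQ$.
\end{definition}

\begin{definition}[Strong Regular Implication]\label{def:imp}
$X\mid Q\twoheadrightarrow R$ iff
\begin{itemize}
\item[(i)] $X,A\vDash dR$ for every $A\in dQ$;
\item[(ii)] for every $B\in dR$ there is $A_B\in dQ$ with $X,B\vDash A_B$;
and
\item[(iii)] $X\nvDash A$ for every $A\in dQ$.
\end{itemize}
\end{definition}

\section{The Calculi $\SCq$ and $\SCs$}\label{sec:calc}

A \emph{sequent} $\Gamma\vdash_{\bS}\Delta$ has an antecedent $\Gamma$, a
succedent $\Delta$, and a \emph{defeater set} $\bS$, which is a finite set
of finite sets of d-wffs. It is \emph{valid} if $\Gamma\vDash\Delta$. A
\emph{derivation} is a finite tree of sequents built from axioms by the
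rules below, without regard to defeat.

\subsection{The propositional calculus $\SCd$}

The axioms and structural rules are
\[
(ax_1)\ \ p\vdash_{\bS}p\qquad
(ax_2)\ \ \neg p\vdash_{\bS}\neg p\qquad
(ax_3)\ \ {}\vdash_{\bS}p,\neg p\qquad
(ax_4)\ \ p,\neg p\vdash_{\emptyset}{}
\]
\[
\rl{\Gamma\vdash_{\bS}\Delta}{\Gamma,F\vdash_{\bS}\Delta}{\mathsf{LW}}
\qquad
\rl{\Gamma\vdash_{\bS}\Delta}{\Gamma\vdash_{\bS}F,\Delta}{\mathsf{RW}}
\qquad
\rl{\Gamma\vdash_{\bS}\Delta}{\Gamma\vdash_{\bS\cup\mathbf T}\Delta}{\mathsf{DE}}
\]
In $ax_1$--$ax_3$, the set $\bS$ records extra-logical defeaters for $p$,
made of literals other than $p$ and $\neg p$. We assume that one can
effectively recognize the permitted choices of $\bS$, and that
\emph{$\bS=\emptyset$ is always permitted}. Millson uses the latter
convention in proving his Lemma 3, and (E) fails without it
(Example~\ref{ex:ax}).

Every d-wff other than a literal is an $\alpha$ or a $\beta$, with one or
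two \emph{components} $C_1,\dots,C_k$:
\[
\begin{array}{c|c}
\alpha&\text{components}\\\hline
A\wedge B&A,\ B\\
\neg(A\vee B)&\neg A,\ \neg B\\
\neg\neg A&A
\end{array}
\qquad\qquad
\begin{array}{c|c}
\beta&\text{components}\\\hline
A\vee B&A,\ B\\
\neg(A\wedge B)&\neg A,\ \neg B\\
&
\end{array}
\]
An $\alpha$ is equivalent to the conjunction of its components, and a
$\beta$ to their disjunction. Millson's ten logical rules are the instances
of the following four schemes. Whenever a rule has indexed premises, an
unindexed set in its conclusion is the union of all the corresponding sets
in its premises.
\[
\rl{\Gamma,C_1,\dots,C_k\vdash_{\bS}\Delta}
   {\Gamma,\alpha\vdash_{\bS}\Delta}{\alpha\vdash}
\qquad\qquad
\rl{(\Gamma_i\vdash_{\bS_i}C_i,\Delta_i)_{i\leq k}}
   {\Gamma\vdash_{\bS}\alpha,\Delta}{\vdash\alpha}
\]
\[
\rl{(\Gamma_i,C_i\vdash_{\bS_i}\Delta_i)_{i\leq k}}
   {\Gamma,\beta\vdash_{\bS}\Delta}{\beta\vdash}
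\qquad\qquad
\rl{\Gamma\vdash_{\bS}C_1,\dots,C_k,\Delta}
   {\Gamma\vdash_{\bS}\beta,\Delta}{\vdash\beta}
\]
The members of the $\Gamma$'s and $\Delta$'s are \emph{side formulas}. The
calculus $\SCd$ consists of these axioms and rules, confined to d-wffs.

\begin{lemma}[Classical Completeness]\label{lem:comp}
If $X\vDash Y$, then $X\vdash_\emptyset Y$ has a derivation in $\SCd$ in
which every defeater set is empty.
\end{lemma}

\begin{proof}
Give each occurrence of an atom or of $\neg$ weight $1$, and each
occurrence of $\wedge$ or $\vee$ weight $2$. The components of a formula
together weigh less than the formula. We use induction on the total weight
of the sequent.

If one side contains an $\alpha$ or a $\beta$, apply its rule backwards,
giving every premise all the remaining formulas as side formulas. The
premises are valid and lighter, so the inductive hypothesis applies.

Otherwise only literals occur. If $X\vdash_\emptyset Y$ is an axiom or a
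weakening of one, we are done. If it is not, make each atom $p$ true just
when $p\in X$ or $\neg p\in Y$. This valuation satisfies every member of
$X$, since $ax_2$ and $ax_4$ do not apply, and no member of $Y$, since
$ax_1$ and $ax_3$ do not apply. That contradicts $X\vDash Y$.
\end{proof}

\subsection{Two tests for defeat}

Let $\mathcal E(\Gamma)$ result from $\Gamma$ by replacing each question
with the disjunction of its direct answers, and let $\Gamma^d$ be the set
of d-wffs in $\Gamma$.

\begin{definition}[Defeat, D-defeat]
The sequent $\Gamma\vdash_{\bS}\Delta$ is \emph{defeated} if
$\mathcal E(\Gamma)\vdash_{\mathbf T}Z$ is derivable in $\SCd$ for some
$Z\in\bS$ and some $\mathbf T$. It is \emph{d-defeated} if this holds with
$\Gamma^d$ in place of $\mathcal E(\Gamma)$.
\end{definition}

The first test is Millson's. The second, which we use for $\SCs$, consults
only the agent's beliefs. In this it follows Definition~\ref{def:imp}(iii)
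and an informal description of defeat in Millson (2020, \S3.3).

\subsection{Rules for e-wffs}

The calculus $\SCq$ allows e-wffs as side formulas and as weakening
formulas, and has four more rules:
\[
\rl{X\vdash_{\bS}dQ,\Delta}{X\vdash_{\bS\cup[Q]}Q,\Delta}{\vdash\qq_1}
\qquad\qquad
\rl{(\Gamma_A,A\vdash_{\bS_A}Y_A)_{A\in dQ}}
   {\Gamma,Q\vdash_{\bS\cup[Q]}Y}{\qq\vdash_1}
\]
\[
\rl{\Gamma_0,Q\vdash_{\bS_0}dR,\Delta_0\qquad
    (\Gamma'_B,B\vdash_{\bS'_B}A_B,\Delta'_B)_{B\in dR}}
   {\Gamma,Q\vdash_{\bS\cup[Q]}R,\Delta}{\vdash\qq_2}
\]
\[
\rl{(\Gamma_A,A\vdash_{\bS_A}R,\Delta_A)_{A\in dQ}\qquad
    (\Gamma'_B,B\vdash_{\bS'_B}A_B,\Delta'_B)_{B\in dR}}
   {\Gamma,Q\vdash_{\bS\cup[Q]}R,\Delta}{\qq\vdash_2}
\]
In the last two rules each $A_B$ belongs to $dQ$, and the unions include
the primed sets. We call the premises indexed by $B$ the \emph{answering
premises}.

\begin{definition}[Guarded Derivation]
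A sequent is \emph{mixed} if it has an e-wff on each side. A derivation is
\emph{guarded} if no mixed sequent in it is inferred by
\begin{itemize}
\item[(G1)] $\mathsf{LW}$ or $\mathsf{RW}$, where $F$ is an e-wff;
\item[(G2)] ${\beta}{\vdash}$; or
\item[(G3)] ${\vdash}\qq_2$ or $\qq{\vdash_2}$, where an answering premise
has an e-wff as a side formula.
\end{itemize}
\end{definition}

\begin{definition}[Proof]
A \emph{proof in $\SCq$} is a derivation with no defeated sequent. A
\emph{proof in $\SCs$} is a guarded derivation with no d-defeated sequent.
\end{definition}

The provisos concern only inferences to mixed sequents. The worked example
of Millson (2020, \S5), for instance, is a proof in both calculi.

\section{Main Results}\label{sec:main}

\begin{lemma}[Classical Soundness]\label{lem:sound}
Every derivable sequent is valid.
\end{lemma}

\begin{proof}
The axioms are valid, and the structural rules preserve validity. So do the
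$\alpha$ and $\beta$ rules, since an $\alpha$ is satisfied just when all of
its components are, and a $\beta$ just when one of them is. A question is
satisfied in the manner of a $\beta$ whose components are its direct
answers. Hence the argument for ${\vdash}{\beta}$ covers ${\vdash}\qq_1$
and ${\vdash}\qq_2$, and the argument for ${\beta}{\vdash}$ covers
$\qq{\vdash_1}$ and $\qq{\vdash_2}$. The answering premises only contribute
further side formulas.
\end{proof}

Since $\Gamma$ and $\mathcal E(\Gamma)$ are satisfied by the same
valuations, Lemmas~\ref{lem:comp} and~\ref{lem:sound} give
\begin{equation}\label{eq:def}
\begin{aligned}
\Gamma\vdash_{\bS}\Delta\text{ is defeated}
 &\quad\text{iff}\quad\Gamma\vDash Z\text{ for some }Z\in\bS,\\
\Gamma\vdash_{\bS}\Delta\text{ is d-defeated}
 &\quad\text{iff}\quad\Gamma^d\vDash Z\text{ for some }Z\in\bS.
\end{aligned}
\end{equation}
Thus d-defeat implies defeat, the two coincide when the antecedent has no
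e-wff, and neither occurs when $\bS=\emptyset$. This is all that evocation
requires.

\begin{theorem}[Evocation]\label{thm:ev}
$X\rightarrowtail Q$ iff $X\vdash_{\bS\cup[Q]}Q$ is provable in $\SCq$ for
some $\bS$. One can always take $\bS=\emptyset$. The same holds for $\SCs$.
\end{theorem}

\begin{proof}
($\Rightarrow$) By Definition~\ref{def:ev}(i) and Lemma~\ref{lem:comp},
derive $X\vdash_\emptyset dQ$ with empty defeater sets throughout. Apply
${\vdash}\qq_1$ to get $X\vdash_{[Q]}Q$, which is undefeated by clause (ii)
and \eqref{eq:def}. No sequent is mixed, so this is a proof in both
calculi.

($\Leftarrow$) Lemma~\ref{lem:sound} gives clause (i). The end-sequent is
not d-defeated, so \eqref{eq:def} gives clause (ii).
\end{proof}

For implication, validity and the absence of defeat will supply clauses (i)
and (iii) in the same way. The provisos supply clause (ii).

\begin{lemma}[Answering]\label{lem:ans}
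If $X,Q\vdash_{\bS}R$ has a guarded derivation, then for every $B\in dR$
there is $A\in dQ$ with $X,B\vDash A$.
\end{lemma}

\begin{proof}
We use induction on height. The sequent is mixed, so it is neither an axiom
nor a conclusion of ${\vdash}\qq_1$ or $\qq{\vdash_1}$. Its succedent has
no d-wff, so the last rule is not ${\vdash}\alpha$, ${\vdash}\beta$, or
$\mathsf{RW}$ on a d-wff. By (G1) and (G2), two cases remain.

\emph{Case 1:} The last rule is $\mathsf{DE}$, $\alpha{\vdash}$, or
$\mathsf{LW}$ on a d-wff. Its premise has the form $X',Q\vdash_{\bS'}R$,
where $X$ entails every member of $X'$. The claim for $X$ follows from the
inductive hypothesis for $X'$.

\emph{Case 2:} The last rule is ${\vdash}\qq_2$ or $\qq{\vdash_2}$,
necessarily with the questions $Q$ and $R$. Each $B\in dR$ has an answering
premise $\Gamma'_B,B\vdash_{\bS'_B}A_B,\Delta'_B$. Its side formulas
reappear in the conclusion and are d-wffs by (G3), so
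$\Gamma'_B\subseteq X$ and $\Delta'_B=\emptyset$. By Lemma~\ref{lem:sound},
$X,B\vDash A_B$.
\end{proof}

\begin{theorem}[Implication, Corrected]\label{thm:imp}\leavevmode
\begin{itemize}
\item[(a)] $X\mid Q\twoheadrightarrow R$ iff $X,Q\vdash_{\bS\cup[Q]}R$ is
provable in $\SCs$ for some $\bS$.
\item[(b)] $X\mid Q\twoheadrightarrow R$ holds together with
\begin{equation}\tag{$\dagger$}
X,Q\nvDash A\quad\text{for every }A\in dQ
\end{equation}
iff $X,Q\vdash_{\bS\cup[Q]}R$ has a guarded proof in $\SCq$ for some $\bS$.
\end{itemize}
In both parts one can always take $\bS=\emptyset$.
\end{theorem}

\begin{proof}
($\Rightarrow$) By clauses (i) and (ii) of Definition~\ref{def:imp},
Lemma~\ref{lem:comp} derives the top sequents of the following tree with
empty defeater sets throughout.
\[
\rl{\rl{(X,A\vdash_\emptyset dR)_{A\in dQ}}
       {X,Q\vdash_{[Q]}dR}{\qq\vdash_1}
    \qquad (X,B\vdash_\emptyset A_B)_{B\in dR}}
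   {X,Q\vdash_{[Q]}R}{\vdash\qq_2}
\]
Only the root is mixed, and the last inference respects the provisos, so
the derivation is guarded. Just two sequents have a nonempty defeater set.
By \eqref{eq:def}, clause (iii) says that they are not d-defeated, and
($\dagger$) says that they are not defeated.

($\Leftarrow$) Lemma~\ref{lem:sound} gives $X,Q\vDash R$, which is
equivalent to clause (i). Lemma~\ref{lem:ans} gives clause (ii). Applied to
the end-sequent, \eqref{eq:def} gives clause (iii) in part (a), and gives
($\dagger$), which implies clause (iii), in part (b).
\end{proof}

By \eqref{eq:def}, every $\SCq$-proof of such a sequent, guarded or not,
requires ($\dagger$). So the strong regular implications that the original
calculus proves are exactly those satisfying ($\dagger$). If $X\vDash dQ$,
as happens when $X$ evokes $Q$, then ($\dagger$) is equivalent to clause
(iii) and the test for defeat need not be changed.

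\begin{theorem}[Decidability]
Provability is decidable in $\SCq$ and in $\SCs$.
\end{theorem}

\begin{proof}
Given $\Gamma\vdash_{\bS}\Delta$, close $\Gamma\cup\Delta$ under taking
components and direct answers. The result is a finite set $\Phi$. By
inspection of the rules, a derivation of the given sequent uses only
sequents whose formulas lie in $\Phi$ and whose defeater sets are subsets
of $\bS$. List these finitely many sequents, and delete the defeated ones
using \eqref{eq:def} and truth tables. Mark the remaining axioms. Then,
until nothing changes, mark each remaining sequent that follows by one
inference from marked ones. The given sequent is provable iff it is marked.
For $\SCs$, delete the d-defeated sequents instead, and omit the inferences
listed in (G1)--(G3).
\end{proof}

\section{Examples}\label{sec:ex}

Example~\ref{ex:def} refutes the left-to-right direction of (I), and
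Examples~\ref{ex:weak} and~\ref{ex:cases} each refute the converse.
Together with Example~\ref{ex:side}, they show that
Theorem~\ref{thm:imp}(a) fails if any one of our four changes is withdrawn
while the others are kept.

\begin{example}[The test for defeat]\label{ex:def}
Let $X=\{\neg q\}$ and $Q=R=\qq\{p,q\}$. Clauses (i) and (ii) of
Definition~\ref{def:imp} hold trivially, and $\neg q$ entails neither $p$
nor $q$. So $X\mid Q\twoheadrightarrow R$. But $\neg q,p\vee q\vDash p$,
and hence $X,Q\vdash_{\bS\cup[Q]}R$ is defeated for every $\bS$. The proof
of Millson's Theorem 2 checks $X$ against $[Q]$ at a point where
$X\cup\{\bigvee dQ\}$ has to be checked.
\end{example}

\begin{example}[Weakening by a question]\label{ex:weak}
Start from $ax_3$ and apply ${\vdash}\qq_1$, $\mathsf{LW}$, and
$\mathsf{DE}$ in turn:
\[
\vdash_\emptyset s,\neg s\,;\qquad
\vdash_{[\qq s]}\qq s\,;\qquad
\qq p\vdash_{[\qq s]}\qq s\,;\qquad
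\qq p\vdash_{[\qq s]\cup[\qq p]}\qq s.
\]
Every valuation satisfies these antecedents, and each defeater is a single
literal, so this is a proof in $\SCq$. Yet $s$ entails neither $p$ nor
$\neg p$, so $\emptyset\mid\qq p\twoheadrightarrow\qq s$ fails. Only (G1)
is violated. The faulty step in Millson's argument is case (1c) of his
Lemma 9.
\end{example}

\begin{example}[Reasoning by cases]\label{ex:cases}
Let
\[
C=(p\wedge s)\vee(\neg p\wedge\neg s),\qquad
D=(p\wedge\neg s)\vee(\neg p\wedge s).
\]
Neither formula settles $p$, but each does so once $s$ is settled. By
Theorem~\ref{thm:imp}(b), both $C,\qq p\vdash_{[\qq p]}\qq s$ and
$D,\qq p\vdash_{[\qq p]}\qq s$ have guarded proofs in $\SCq$. The rule
$\beta{\vdash}$ yields
\[
C\vee D,\ \qq p\vdash_{[\qq p]}\qq s.
\]
Since $C\vee D$ is a tautology, this sequent is undefeated, and so provable
in $\SCq$. For the same reason Definition~\ref{def:imp}(ii) fails. Only
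(G2) is violated. Here the faulty step is Case 2 of Millson's Lemma 9: the
answer to $\qq p$ that $s$ provides differs between the two premises.
\end{example}

\begin{example}[A question in an answering premise]\label{ex:side}
Let $Q=\qq\{p,q\}$. From $p,\neg p\vdash_\emptyset{}$ and
$q\vdash_\emptyset q$, the rule $\qq{\vdash_1}$ gives
$Q,\neg p\vdash_{[Q]}q$. From $ax_3$, the rule $\mathsf{LW}$ gives
$Q\vdash_\emptyset p,\neg p$. Now infer
\[
\rl{Q\vdash_\emptyset p,\neg p\qquad p\vdash_\emptyset p\qquad
    Q,\neg p\vdash_{[Q]}q}{Q\vdash_{[Q]}\qq p}{\vdash\qq_2}
\]
No sequent is d-defeated, and only (G3) is violated. But $\neg p$ entails
neither $p$ nor $q$, so $\emptyset\mid Q\twoheadrightarrow\qq p$ fails.
\end{example}

Our last example explains the convention about axioms.

\begin{example}[Compulsory defeaters]\label{ex:ax}
Suppose that $ax_1$--$ax_3$ for $p$ had to carry the defeater $\{r\}$. In a
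derivation of $r\vdash_{\bS}\qq p$, every antecedent is a subset of $\{r\}$
and every succedent is a subset of $\{\qq p,p,\neg p\}$. Each leaf is
therefore $ax_3$ for $p$. Defeater sets only grow, so $\{r\}\in\bS$ and the
end-sequent is defeated. Since $\{r\}\rightarrowtail\qq p$, claim (E) would
be false.
\end{example}

\section{Conclusion}\label{sec:concl}

The adequacy of $\SCq$ for evocation rests on classical soundness,
classical completeness, and one application of an erotetic rule. Strong
regular implication demands more, since each answer to the implied question
must lead to a particular answer to the implying one. Weakening by a
question and reasoning by cases do not respect that demand. The calculus
$\SCs$ does respect it, and is decidable as well as sound and complete for
both relations.

The proofs also suggest how a zetetic agent might search for these
inferences in $\SCs$. It can obtain the premises from an ordinary classical
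prover, apply at most two erotetic rules, and test for defeat once. It
would be interesting to find an equally simple account of provability when
extra-logical defeaters are compulsory, as in Example~\ref{ex:ax}.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Cordes, M. (2021). Calculizing classical inferential erotetic logic.
\emph{The Review of Symbolic Logic}, 14(4).

Gentzen, G. (1935). Untersuchungen \"uber das logische Schlie\ss en I, II.
\emph{Mathematische Zeitschrift}, 39, 176--210, 405--431.

Leifman, M. H. (2025). \emph{Erotetic matrices: A decision procedure for
erotetic implication}. Thesis, Emory University.

Meheus, J. (2001). Adaptive logics for question evocation. \emph{Logique et
Analyse}, 173--175, 135--164.

Millson, J. (2019). A cut-free sequent calculus for defeasible erotetic
inferences. \emph{Studia Logica}, 107. DOI: 10.1007/s11225-018-9839-z.
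arXiv:1811.06883.

Millson, J. (2020). A defeasible calculus for zetetic agents. \emph{Logic
and Logical Philosophy}. DOI: 10.12775/LLP.2020.019.

Piazza, M., \& Pulcini, G. (2017). Unifying logics via
context-sensitiveness. \emph{Journal of Logic and Computation}, 27(1),
21--40.

Smullyan, R. M. (1968). \emph{First-order logic}. Springer.

Wi\'sniewski, A. (1995). \emph{The posing of questions: Logical foundations
of erotetic inferences}. Kluwer.

Wi\'sniewski, A. (2016). An axiomatic account of question evocation: The
propositional case. \emph{Axioms}, 5(2), 14.

\endgroup
\end{document}
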